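\documentclass[lettersize,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\sv}[1]{\bm{\mathsf{#1}}}
\newcommand{\fb}{\overline f}
\newcommand{\wfp}{\widetilde{\sv w}}
\newcommand{\TE}{\mathrm{TE}}
\newcommand{\ATE}{\mathrm{ATE}}

\begin{document}

\title{Tracking Error Bounds for Distributed Optimization with Streaming Data: A Fixed-Reference Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network that learns from streaming data must follow the minimizer of a weighted average of past losses, using only a few iterations per sample. Ul Abrar, Michelusi, and Larsson bounded the tracking error of decentralized gradient descent and diffusion in this setting, for uniform, discounted, and windowed weights. We give a short, self-contained proof of their theorems. To bound the error at a given time, we compare all earlier iterates with a single explicit point, obtained by shifting the minimizer at that time. Each earlier update moves this point only slightly, and one scalar recursion then covers both algorithms and all the weighting rules. The proof needs no estimate of the size or drift of the moving fixed points, no separate bias theorem, and no rule-specific induction. The resulting bound holds from the first time step, has smaller constants, and requires one fewer step size condition. It also covers the start-up phase of the windowed rules, which the original derivation leaves out.
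\end{abstract}

\section{Introduction}
In many networked learning systems, the objective changes before the agents can finish minimizing it. New samples arrive, old ones lose weight, and only a few rounds of communication fit between arrivals. The quantity of interest is then the \emph{tracking error} (TE), the distance from the agents' iterates to the current minimizer \cite{survey}.

Ul Abrar, Michelusi, and Larsson \cite{source} model the objective as a temporally weighted average of the losses seen so far. Their main results (Theorems 1--3 and Corollary 1) bound the TE of decentralized gradient descent (DGD) \cite{dgd} and diffusion \cite{diffusion} by three terms: a geometric transient, a term governed by the weight of the newest sample, and a bias proportional to the step size.

Their proof follows the fixed point of the update map as it moves. It bounds the norm of this point in three cases and its drift in two, and it imports a bias estimate from \cite{mht}. It then sums the drifts, using separate inductions for uniform and discounted weights. Much of this effort arises because the fixed points are known only implicitly. This suggests a question: \emph{Can the same guarantees be reached without following the fixed points?}

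We show that they can. We fix the time $t$ at which the error is measured and use one explicit reference point for the whole history $1,\dots,t$. Gradients then need to be bounded only at the time-$t$ minimizer. Moreover, only the time-$t$ weights enter the final sum, which is therefore dominated by a geometric series.

\subsection{Related Work}
The temporal-weighting model was introduced for one agent in \cite{single} and extended to DGD in \cite{prelim} before the general treatment in \cite{source}. All three papers add up the distances between consecutive targets, as is usual in tracking time-varying fixed points \cite{bernstein}. We know of no other proof of the theorems of \cite{source}.

Several of our ingredients come from earlier work. The contraction property in Lemma~\ref{lem:contraction} is from Larsson and Michelusi \cite{mht}. The bound on the sample gradients in Lemma~\ref{lem:bounded} is the network version of an estimate in \cite{single}. We prove both lemmas in the Appendix. Lemma~\ref{lem:recursion} is a variant of the classical stability estimate for perturbed contraction iterations \cite{ostrowski}, and holding one time instant fixed is a familiar device for slowly varying systems \cite{desoer}. For diffusion on a static problem, the shift that defines our reference point is the first-order disagreement term computed by Versini, Mangold, and Dieuleveut \cite{versini}. What we add is the use of this shifted minimizer as an approximate fixed point of all past updates at once.

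\subsection{Contributions and Organization}
\begin{itemize}[leftmargin=*]
\item We prove one TE bound for DGD and diffusion under any weighting in which the weight of a sample never increases (Theorem~\ref{thm:general}). Besides Banach's theorem and the basic properties of smooth, strongly convex functions, the proof cites only the textbook inequality \eqref{eq:nesterov}.
\item We deduce the four main results of \cite{source} at full strength (Theorem~\ref{thm:four}), without their time thresholds and without their additional step size condition for diffusion.
\item We supply the start-up case missing from the original windowed analysis, and we lower the error floor for discounted weights (Remarks~\ref{rem:window} and~\ref{rem:discount}).
\end{itemize}
Sections~\ref{sec:model}--\ref{sec:alg} recall the model, weights, and algorithms of \cite{source}. Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:conclusion} concludes.

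\subsection{Notation}
Sans-serif bold letters denote vectors in $\mathbb R^{Nd}$, formed by stacking $N$ blocks in $\mathbb R^d$. An $N\times N$ matrix $\mat A$ acts on them as $\mat A\otimes\mat I_d$, which has the same eigenvalues and spectral norm as $\mat A$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\mat A^\dagger$ for the pseudoinverse. The consensus subspace is $\mathcal C\triangleq\{\bm 1_N\otimes\mathbf w:\mathbf w\in\mathbb R^d\}$. Empty sums are zero.

\section{System Model and Problem Formulation}
\label{sec:model}
There are $N$ agents, which communicate through a symmetric matrix $\mat M$ with $\mat M\bm 1_N=\bm 1_N$ and eigenvalues
\[
1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1 .
\]
Thus $\|\mat M\|_2=1$, and $\mat I-\mat M$ has nullspace $\mathcal C$ and range $\mathcal C^\perp$.

Agent $n$ receives a loss $\ell_{n,t}:\mathbb R^d\to\mathbb R$ at each time $t\ge1$. Given weights $a_j(t)\ge0$ with $\sum_{j=1}^t a_j(t)=1$, and a vector $\sv w$ with blocks $\mathbf w_n$, set
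\[
f_j(\sv w)\triangleq\sum_{n=1}^N\ell_{n,j}(\mathbf w_n),
\qquad
\fb_t\triangleq\sum_{j=1}^t a_j(t)f_j .
\]
The target at time $t$ is
\begin{align}
\overline{\sv w}_t^*\triangleq\arg\min_{\sv w\in\mathcal C}\fb_t(\sv w).
\label{eq:target}
\end{align}
It consists of $N$ copies of the minimizer of the weighted network loss $\frac1N\sum_{j,n}a_j(t)\ell_{n,j}$.

\section{Temporal Weights for Streaming Losses}
\label{sec:weights}
We need only one property of the weights:
\begin{align}
a_j(t+1)\le a_j(t)\qquad\text{for all } 1\le j\le t.
\label{eq:monotone}
\end{align}
The four rules studied in \cite{source} have the form
\begin{align}
a_j(t)=\frac{g_{t-j}}{S_t},\qquad S_t\triangleq\sum_{k=0}^{t-1}g_k,
\label{eq:kernel}
\end{align}
where $g_k=\gamma^k$ for $k<m$ and $g_k=0$ otherwise. They satisfy \eqref{eq:monotone} because $g_k$ is non-increasing and $S_t$ is non-decreasing. The rules, and the weight $1/S_t$ of the newest sample, are as follows; the last two rows give its value for $t\ge m$.
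\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\hline
Rule & $\gamma$ & $m$ & $1/S_t$\\
\hline
Uniform & $1$ & $\infty$ & $1/t$\\
Discounted & in $(0,1)$ & $\infty$ & $\frac{1-\gamma}{1-\gamma^t}$\\
Windowed-uniform & $1$ & finite & $1/m$\\
Windowed-discounted & in $(0,1)$ & finite & $\frac{1-\gamma}{1-\gamma^m}$\\
\hline
\end{tabular}
\end{center}
The uniform-shrinkage weights of \cite{source} also satisfy \eqref{eq:monotone}.

\section{Algorithm and Performance Metrics}
\label{sec:alg}
One iteration at time $t$ applies the map
\begin{align}
\phi_t(\sv w)\triangleq\mat M\sv w-\eta\mat Z\nabla\fb_t(\sv w),
\label{eq:phi}
\end{align}
where $\mat Z=\mat I$ for DGD and $\mat Z=\mat M$ for diffusion. In both cases $\|\mat Z\|_2=1$ and $\mat Z\mathcal C^\perp\subseteq\mathcal C^\perp$. The initial vector $\sv w_0$ is arbitrary, and $\sv w_t$ results from applying $\phi_t$ to $\sv w_{t-1}$ a total of $E\ge1$ times. We wish to bound
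\[
\TE(t)\triangleq\|\sv w_t-\overline{\sv w}_t^*\|,
\qquad
\ATE\triangleq\limsup_{t\to\infty}\TE(t).
\]

\section{Tracking Error Analysis}
\label{sec:analysis}
Throughout, we impose the two assumptions of \cite{source}.

\begin{Ass}
\label{ass:smooth}
Each $\ell_{n,t}$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu\le L$.
\end{Ass}

\begin{Ass}
\label{ass:bounded}
The minimizer of each $\ell_{n,t}$ has norm at most $C$.
\end{Ass}

The functions $f_t$ and $\fb_t$ inherit the constants $\mu$ and $L$. We also assume that
\begin{align}
0<\eta\le
\begin{cases}
(1+\lambda_N)/(L+\mu) & \text{for DGD},\\
2/(L+\mu) & \text{for diffusion},
\end{cases}
\label{eq:step}
\end{align}
and we put $\kappa\triangleq L/\mu$, $\rho\triangleq1-\eta\mu\in[0,1)$, and $\alpha\triangleq\rho^E$. The next two lemmas are proved in the Appendix.

\begin{lemma}
\label{lem:contraction}
Each $\phi_t$ is Lipschitz with constant $\rho$.
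\end{lemma}

By Banach's theorem, $\phi_t$ has a unique fixed point $\wfp_t$. Our theorems involve only $\wfp_1$, and only because \cite{source} states its transient in terms of that point.

\begin{lemma}
\label{lem:bounded}
For all $j,t\ge1$,
\begin{align*}
\|\nabla\fb_t(\overline{\sv w}_t^*)\|&\le LC\sqrt N,\\
\|\nabla f_j(\overline{\sv w}_t^*)\|&\le G\triangleq(1+\sqrt\kappa)LC\sqrt N.
\end{align*}
\end{lemma}

\subsection{Distance to a fixed reference}
We first show that the iterates stay near any point that the updates nearly fix.

\begin{lemma}
\label{lem:recursion}
Suppose that $\|\phi_i(\sv x)-\sv x\|\le\eta\mu r_i$ for $i=1,\dots,t$. Then
\[
\|\sv w_t-\sv x\|\le\alpha^t\|\sv w_0-\wfp_1\|+\sum_{i=1}^{t-1}\alpha^{t-i}(r_i-r_{i+1})+r_t .
\]
\end{lemma}

\begin{proof}
For every $\sv v$, Lemma~\ref{lem:contraction} and the triangle inequality give $\|\phi_i(\sv v)-\sv x\|\le\rho\|\sv v-\sv x\|+(1-\rho)r_i$, that is,
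\begin{align}
\|\phi_i(\sv v)-\sv x\|-r_i\le\rho\bigl(\|\sv v-\sv x\|-r_i\bigr).
\label{eq:ball}
\end{align}
Taking $i=1$ and $\sv v=\wfp_1$ shows that $\|\wfp_1-\sv x\|\le r_1$. Let $e_i\triangleq\|\sv w_i-\sv x\|-r_i$, which may be negative. Applying \eqref{eq:ball} $E$ times per time step, we get
\begin{align*}
e_1&\le\alpha\bigl(\|\sv w_0-\sv x\|-r_1\bigr)\le\alpha\|\sv w_0-\wfp_1\|,\\
e_{i+1}&\le\alpha\,(e_i+r_i-r_{i+1}),\qquad 1\le i<t.
\end{align*}
Unrolling this recursion proves the claim.
\end{proof}

\subsection{The reference point and its residuals}
Fix $t$, and write $\sv u\triangleq\overline{\sv w}_t^*$ and $\sv h\triangleq\nabla\fb_t(\sv u)$. The minimizer itself is a poor reference, since $\phi_t(\sv u)-\sv u=-\eta\mat Z\sv h$ would give $r_t=\|\mat Z\sv h\|/\mu$, which does not shrink with $\eta$. We cancel this residual by a small shift:
\begin{align}
\sv x\triangleq\sv u-\eta(\mat I-\mat M)^\dagger\mat Z\sv h.
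\label{eq:x}
\end{align}
Optimality in \eqref{eq:target} means that $\sv h\in\mathcal C^\perp$, so $\mat Z\sv h$ lies in the range of $\mat I-\mat M$. As $\sv u\in\mathcal C$, it follows that $\mat M\sv x-\sv x=\eta\mat Z\sv h$. Hence, for every $i$,
\begin{align}
\phi_i(\sv x)-\sv x=\eta\mat Z\bigl(\nabla\fb_t(\sv u)-\nabla\fb_i(\sv x)\bigr).
\label{eq:residual}
\end{align}

To compare the objectives at times $i\le t$, write
\begin{align}
\fb_t-\fb_i=\sum_{j=i+1}^t a_j(t)f_j-\sum_{j=1}^i\bigl(a_j(i)-a_j(t)\bigr)f_j .
\label{eq:mass}
\end{align}
Under \eqref{eq:monotone}, both sums have nonnegative coefficients. In each, the coefficients add up to $\sum_{j=i+1}^t a_j(t)$, because the weights at each time sum to one. Lemma~\ref{lem:bounded} therefore gives
\[
\|\nabla\fb_t(\sv u)-\nabla\fb_i(\sv u)\|\le2G\sum_{j=i+1}^t a_j(t).
\]
Also, $\|\nabla\fb_i(\sv u)-\nabla\fb_i(\sv x)\|\le L\|\sv x-\sv u\|$. By \eqref{eq:residual}, the hypothesis of Lemma~\ref{lem:recursion} thus holds with
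\begin{align}
r_i=\kappa\|\sv x-\sv u\|+\frac{2G}{\mu}\sum_{j=i+1}^t a_j(t).
\label{eq:r}
\end{align}

\subsection{Tracking error guarantees}
Define
\[
\sigma_Z\triangleq\|(\mat I-\mat M)^\dagger\mat Z\|_2,
\qquad
B\triangleq\eta(1+\kappa)\sigma_Z LC\sqrt N .
\]

\begin{theorem}
\label{thm:general}
Under Assumptions~\ref{ass:smooth}--\ref{ass:bounded} and conditions \eqref{eq:monotone} and \eqref{eq:step}, DGD and diffusion satisfy, for every $t\ge1$,
\begin{align}
\TE(t)\le\alpha^t\|\sv w_0-\wfp_1\|+\frac{2G}{\mu}\sum_{i=1}^{t-1}\alpha^{t-i}a_{i+1}(t)+B.
\label{eq:general}
\end{align}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:recursion} with \eqref{eq:x} and \eqref{eq:r}, and use $\TE(t)\le\|\sv w_t-\sv x\|+\|\sv x-\sv u\|$. We have $r_i-r_{i+1}=2Ga_{i+1}(t)/\mu$ and, by Lemma~\ref{lem:bounded},
\[
r_t+\|\sv x-\sv u\|\le\eta(1+\kappa)\sigma_Z\|\sv h\|\le B. \qedhere
\]
\end{proof}

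It remains to express this bound in the constants of \cite{source}. There, $\Lambda_Z=\sigma_Z$ for DGD and $\Lambda_Z=2\sigma_Z$ for diffusion. Further, $G_Z=2L\sqrt N C_Z$, where $C_Z=C\sqrt\kappa$ for DGD and for diffusion with $\mat M\succeq0$, and $C_Z=C\kappa$ otherwise. In every case $\Lambda_Z\ge\sigma_Z$ and $G_Z\ge2\sqrt\kappa LC\sqrt N$. Since $\kappa\ge1$,
\begin{align}
G\le G_Z,\qquad B\le\eta\sqrt\kappa\,\Lambda_ZG_Z\le\eta\kappa\Lambda_ZG_Z .
\label{eq:constants}
\end{align}

\begin{theorem}
\label{thm:four}
Let Assumptions~\ref{ass:smooth}--\ref{ass:bounded} and \eqref{eq:step} hold. For each rule in \eqref{eq:kernel} and every $t\ge1$,
\begin{align}
\TE(t)\le{}&\alpha^t\|\sv w_0-\wfp_1\|+\frac{2G_Z}{\mu S_t}\,\frac{\alpha(1-\alpha^{t-1})}{1-\alpha}\nonumber\\
&+\eta\kappa\Lambda_ZG_Z.
\label{eq:TEfour}
\end{align}
With $s\triangleq\lim_{t\to\infty}1/S_t$, it follows that
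\begin{align}
\ATE\le\frac{2G_Zs}{\mu}\,\frac{\alpha}{1-\alpha}+\eta\kappa\Lambda_ZG_Z.
\label{eq:ATEfour}
\end{align}
\end{theorem}

\begin{proof}
In \eqref{eq:general}, use $a_{i+1}(t)\le1/S_t$, sum the geometric series, and apply \eqref{eq:constants}. Then let $t\to\infty$.
\end{proof}

The results of \cite{source} can now be read from the table in Section~\ref{sec:weights}.

\subsubsection*{Uniform weights}
Theorem 1 of \cite{source} has the middle term $\frac{2G_Z}{\mu}\frac At$ for $t$ beyond a threshold, with a constant $A\ge\frac{2\alpha}{1-\alpha}$. The middle term of \eqref{eq:TEfour} is at most half as large, for every $t$. Since $s=0$, \eqref{eq:ATEfour} gives the stated limit $\ATE\le\eta\kappa\Lambda_ZG_Z$.

\subsubsection*{Discounted weights}
Theorem 2 of \cite{source} has the middle term $\frac{2G_Z}{\mu}A_\gamma\frac{1-\gamma}{1-\gamma^t}$ for $t$ beyond a threshold, with $A_\gamma\ge\frac{2\alpha}{1-\alpha}$. Ours is again at most half as large, for every $t$. The ATE bound of that theorem is \eqref{eq:ATEfour} with $s=1-\gamma$.

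\subsubsection*{Windowed weights}
For $t\ge m$ we have $1/S_t=s$, which equals $\frac{1-\gamma}{1-\gamma^m}$ or $\frac1m$. Then \eqref{eq:TEfour} and \eqref{eq:ATEfour} are exactly the bounds in Theorem 3 and Corollary 1 of \cite{source}, respectively.

\smallskip
When $s>0$, \eqref{eq:ATEfour} also gives $\ATE\le\epsilon$ as soon as
\[
\eta\kappa\Lambda_ZG_Z\le\frac\epsilon2,
\qquad
(1-\eta\mu)^E\le\frac{\epsilon}{\epsilon+4G_Zs/\mu}.
\]
Solving for $E$ yields the iteration budgets of \cite{source}. The additional condition $\eta\le1/(L\Lambda_Z)$, imposed there for diffusion, has not been used.

\begin{remark}
\label{rem:window}
The finite-time windowed bounds in \cite{source} are derived by inserting a bound on $\|\wfp_{i+1}-\wfp_i\|$, established for $i\ge m$, into a sum that starts at $i=1$. That bound can fail while the window is filling. Take $d=\mu=L=1$ and a uniform window with $m>4$. Give every agent the loss $\frac12(w-C)^2$ at time $1$ and $\frac12(w+C)^2$ at time $2$. Then $\|\wfp_2-\wfp_1\|=C\sqrt N$, whereas the inserted bound is $2G_Z/(\mu m)=4C\sqrt N/m$. Theorem~\ref{thm:four} shows that the TE bounds are nevertheless true as stated.
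\end{remark}

\begin{remark}
\label{rem:discount}
For discounted weights, the sum in \eqref{eq:general} equals $S_t^{-1}\sum_{k=1}^{t-1}\alpha^k\gamma^{k-1}$. Hence
\[
\ATE\le\frac{2G}{\mu}\,\frac{(1-\gamma)\alpha}{1-\alpha\gamma}+B.
\]
The first term never exceeds $2G/\mu$, while its counterpart in \eqref{eq:ATEfour} diverges as $\alpha\to1$.
\end{remark}

\begin{remark}
The split of the TE into a fixed-point bias and a fixed-point tracking error, used in \cite{source}, is not needed above, but the same argument controls both parts. Taking $i=t$ and $\sv v=\wfp_t$ in \eqref{eq:ball} gives $\|\wfp_t-\sv x\|\le r_t$, and so
\[
\|\wfp_t-\overline{\sv w}_t^*\|\le\eta(1+\kappa)\sigma_Z\|\sv h\|\le B .
\]
(For DGD, \cite{source} has the slightly better coefficient $\kappa$ in place of $1+\kappa$; our bound on $\|\sv h\|$ absorbs the difference in \eqref{eq:constants}.) It follows that $\|\nabla f_j(\wfp_t)\|\le G+LB$. By \eqref{eq:mass}, Lemma~\ref{lem:recursion} also applies with $\sv x=\wfp_t$ and $r_i=\frac{2(G+LB)}{\mu}\sum_{j=i+1}^ta_j(t)$, giving
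\begin{align*}
\|\sv w_t-\wfp_t\|\le{}&\alpha^t\|\sv w_0-\wfp_1\|\\
&+\frac{2(G+LB)}{\mu}\sum_{i=1}^{t-1}\alpha^{t-i}a_{i+1}(t).
\end{align*}
This is $\mathcal O(1/t)$ under uniform weights.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
The tracking guarantees of \cite{source} follow from measuring all iterates against one shifted minimizer. The size of the shift accounts for the network bias. The weight carried by later samples accounts for the residual of each earlier update. A single recursion combines the two, for both algorithms and for every weighting rule under which the weight of a sample never grows.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Given $\sv v$ and $\sv v'$, let $\sv p\triangleq\sv v-\sv v'$ and $\sv q\triangleq\nabla\fb_t(\sv v)-\nabla\fb_t(\sv v')$. For any $\mu$-strongly convex, $L$-smooth function, these differences satisfy \cite[Thm.~2.1.12]{nesterov}
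\begin{align}
(L+\mu)\,\sv q^\top\sv p\ge\mu L\|\sv p\|^2+\|\sv q\|^2 .
\label{eq:nesterov}
\end{align}
With $c\triangleq(L+\mu)/2$, completing the square turns this into $\|\sv q-c\sv p\|\le(c-\mu)\|\sv p\|$. Now
\[
\phi_t(\sv v)-\phi_t(\sv v')=(\mat M-\eta c\mat Z)\sv p-\eta\mat Z(\sv q-c\sv p).
\]
Condition \eqref{eq:step} gives $\|\mat M-\eta c\mat Z\|_2\le1-\eta c$. Indeed, for DGD the eigenvalues lie in $[\lambda_N-\eta c,\,1-\eta c]$ and $2\eta c\le1+\lambda_N$; for diffusion the matrix is $(1-\eta c)\mat M$ and $\eta c\le1$. The Lipschitz constant is therefore at most $1-\eta c+\eta(c-\mu)=\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Subtracting constants, we may assume that every $\ell_{n,j}$ has minimum value zero. Let $\sv z_j$ be the minimizer of $f_j$ over $\mathbb R^{Nd}$. Then $\|\sv z_j\|\le C\sqrt N$ by Assumption~\ref{ass:bounded}, and smoothness gives $f_j(\sv 0)\le LNC^2/2$. Averaging, we get $\fb_t\ge0$ and $\fb_t(\sv 0)\le LNC^2/2$.

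Let $\sv u=\overline{\sv w}_t^*$ and $\sv h=\nabla\fb_t(\sv u)$, so that $\sv h^\top\sv u=0$ by \eqref{eq:target}. Smoothness, followed by strong convexity, yields
\begin{align*}
0\le\fb_t(\sv u-\sv h/L)&\le\fb_t(\sv u)-\frac{\|\sv h\|^2}{2L}\\
&\le\fb_t(\sv 0)-\frac\mu2\|\sv u\|^2-\frac{\|\sv h\|^2}{2L}.
\end{align*}
Hence $\|\sv h\|\le LC\sqrt N$ and $\|\sv u\|\le C\sqrt{\kappa N}$. Finally, $\|\nabla f_j(\sv u)\|\le L\|\sv u-\sv z_j\|\le G$.
\end{proof}

\end{document}
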